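# Discretization Errors of Interior Point Newton Steps – A Short Proof via Céa's Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one Newton step of an interior point method for state constrained optimal control, started at a strictly feasible iterate, and its conforming Galerkin discretization. Schiela and Günther proved an a-priori estimate and an a-posteriori representation for the discretization error, measured in the Hilbertian (semi)norm induced by the diagonal of the Jacobian. We obtain both from a single identity: the estimate is the representation with Ritz projections as weights, followed by the Cauchy–Schwarz inequality. The constant in the resulting $L_2$-bound is explicit and mesh independent. It depends on the barrier, the control cost and, necessarily, the distance of the iterate to the constraint.

**AMS MSC 2020:** 65N15, 49M15, 90C51

**Keywords:** interior point methods, state constraints, error representation, Céa's lemma

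## 1 Introduction

An interior point method in function space replaces a state constrained control problem by a sequence of linear systems, one for each Newton step. These systems have to be discretized. The resulting error should be controlled in the norm that governs Newton's method, a weighted $L_2$-norm called the *natural norm*.

The adaptive algorithm of Schiela and Günther [8, 9] rests on a theorem that provides this control [8, Thm. 5.5]. For a strictly feasible iterate and a conforming Galerkin discretization it makes two assertions. First, the error of the step in the natural norm is at most the Ritz projection error of state and adjoint state, which in turn is bounded by a multiple of its $L_2$-norm. Second, the square of the error equals a weighted residual. The natural norm has to be taken as a root of a sum of squares, and the $L_2$-constant depends on the distance of the iterate to the constraint. Both points are implicit in [8], and we show that neither can be avoided.

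The purpose of this note is a simpler proof of this theorem. Céa's argument [2] consists of three steps: coercivity, Galerkin orthogonality and continuity. It seems unavailable here, because the Jacobian contains a differential operator and is not continuous in the natural norm. However, the first two steps already give the error representation. The third is needed for one test function only, the Ritz projection error, and for this function the differential operator drops out.

We briefly compare this with earlier proofs. In [8, Sec. 5], which is the closest work, the Jacobian is split into a symmetric and a skew-symmetric part, and the error equation is tested twice. One test gives the representation. The other gives an orthogonality relation, from which the estimate follows by the theorem of Pythagoras. The splitting and the first test are taken over here. What we add is the observation that the first test already contains the estimate, so that the second test, the Pythagorean identity and the framework of monotone operators can be omitted. We have not seen this deduction in the literature. All our comparisons and equation numbers refer to the preprint [8], not to the journal version [9].

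Bounds by Ritz projection errors are also known for Hinze's variational discretization [5]. They are proved by adding two variational inequalities, inserting auxiliary discrete solutions and applying Young's inequality twice (cf. [7, Thm. 2.2]). That method admits control constraints, but does not give the residual representation. Gaspoz, Kreuzer, Veeser and Wollner [3, 4] use the same reduced system and its diagonal seminorm to derive estimates in stronger norms by inf-sup arguments. Discretization errors of the barrier problems themselves are studied in [6, 11]. Free discrete weights are a standard feature of the dual weighted residual method [1], and the use of a Ritz projection to remove an elliptic term goes back to Wheeler [10]. No result of these works is used below.

Section 2 fixes the setting, and Section 3 contains the theorem and its proof. Section 4, which the proof does not need, gives two examples concerning the norm and the constant.

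## 2 Newton Steps for Barrier Problems

### 2.1 Setting

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $U=L_2(Q)$ the space of controls, and $P$ a reflexive Banach space. Let $A:C(\overline\Omega)\supset\operatorname{dom}A\to P^*$ be linear, and let $B:U\to P^*$ be linear and continuous. For $\alpha>0$, $y_d\in L_2(\Omega)$ and $\underline y\in C(\overline\Omega)$ the control problem reads

$$\min\ \tfrac12\|y-y_d\|_{L_2(\Omega)}^2+\tfrac\alpha2\|u\|_U^2\quad\text{s.t.}\quad Ay=Bu,\quad y\ge\underline y .$$

This includes the framework of [8, Sec. 2.1], with distributed, boundary or finite dimensional control.

We set $X:=\operatorname{dom}A\times P$ and read all equations weakly, as identities between linear functionals on $X$. In particular, for $w\in P$ we write $A^*w$ for the functional $v\mapsto\langle Av,w\rangle$.

**The Barrier System.** For $\mu>0$ and $q\ge1$ the barrier function $l$ of order $q$ has the derivatives

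$$l'(y;\mu)=-\mu^q(y-\underline y)^{-q},\qquad l''(y;\mu)=q\mu^q(y-\underline y)^{-q-1}.$$

Newton's method is applied to the optimality system of the barrier problem, from which the control $u=\alpha^{-1}B^*p$ has been eliminated:

$$F(x;\mu):=\begin{pmatrix}y-y_d+l'(y;\mu)+A^*p\\-Ay+\alpha^{-1}BB^*p\end{pmatrix}=0,\qquad x=(y,p).$$

**The Jacobian.** Fix an iterate $x_-=(y_-,p_-)\in X$ that is *strictly feasible*, which means

$$\delta:=\min_{\overline\Omega}\,(y_--\underline y)>0 .$$

With $m:=1+l''(y_-;\mu)$, the Jacobian $K:=F'(x_-;\mu)$ is

$$K=S+H,\qquad S=\begin{pmatrix}m&0\\0&\alpha^{-1}BB^*\end{pmatrix},\qquad H=\begin{pmatrix}0&A^*\\-A&0\end{pmatrix}.$$

For every $\xi=(v,w)\in X$,

$$\langle H\xi,\xi\rangle=\langle Av,w\rangle-\langle Av,w\rangle=0. \tag{1}$$

**Norms.** The symmetric, positive semidefinite form $\langle S\cdot,\cdot\rangle$ induces the natural norm. This norm and its unweighted counterpart are given by

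$$\begin{aligned}\|\xi\|_{x_-;\mu}^2&:=\langle S\xi,\xi\rangle=\int_\Omega mv^2\,dt+\alpha^{-1}\|B^*w\|_{L_2(Q)}^2,\\ \|\xi\|_{L_2}^2&:=\int_\Omega v^2\,dt+\|B^*w\|_{L_2(Q)}^2.\end{aligned} \tag{2}$$

For distributed control $B^*w=w$, and $\|\cdot\|_{L_2}$ is the norm of $L_2(\Omega)^2$. For boundary control the adjoint state is measured on the boundary. If $B^*$ is not injective, both expressions are seminorms, which is sufficient for our purposes.

### 2.2 The Exact and the Discrete Step

Put $f:=y_d-l'(y_-;\mu)+l''(y_-;\mu)y_-$, so that $Kx_--F(x_-;\mu)=(f,0)$. The result $x=(y,p)\in X$ of the exact Newton step satisfies

$$Kx=(f,0). \tag{3}$$

Let $X_h=Y_h\times P_h$ be a linear subspace of $X$. The result $x_h=(y_h,p_h)\in X_h$ of the discrete step has the residual $\rho=(\rho_1,\rho_2):=Kx_h-(f,0)$, that is,

$$\begin{aligned}\rho_1&=(1+l''(y_-;\mu))y_h+A^*p_h-y_d+l'(y_-;\mu)-l''(y_-;\mu)y_-,\\ \rho_2&=-Ay_h+\alpha^{-1}BB^*p_h.\end{aligned}$$

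The discrete step is defined by the Galerkin condition

$$\langle\rho,\xi_h\rangle=0\qquad\forall\,\xi_h\in X_h. \tag{4}$$

Finally, $x^h=(y^h,p^h)\in X_h$ denotes the pair of Ritz projections, i.e. the Galerkin approximations of $y$ with respect to $A$ and of $p$ with respect to $A^*$. Their defining equations $\langle A(y-y^h),w_h\rangle=0$ and $\langle Av_h,p-p^h\rangle=0$ can be written as

$$\langle H\xi_h,x-x^h\rangle=0\qquad\forall\,\xi_h=(v_h,w_h)\in X_h. \tag{5}$$

As in [8, (41)–(43)], the pairs $x$, $x_h$ and $x^h$ are regarded as given. We need neither uniqueness nor a stability estimate for any of them.

## 3 The Error in the Natural Norm

**Theorem 3.1** (Schiela and Günther [8, Thm. 5.5]). *Let $x_-$ be strictly feasible, let $x\in X$ and $x_h,x^h\in X_h$ satisfy (3)–(5), and let the norms be given by (2). Then*

$$\|x-x_h\|_{x_-;\mu}^2=-\langle\rho_1,y-v_h\rangle-\langle\rho_2,p-w_h\rangle\qquad\forall\,(v_h,w_h)\in X_h, \tag{6}$$

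*and, with $C^2:=\max\{1+q\mu^q\delta^{-q-1},\,\alpha^{-1}\}$,*

$$\|x-x_h\|_{x_-;\mu}\le\|x-x^h\|_{x_-;\mu}\le C\,\|x-x^h\|_{L_2}. \tag{7}$$

*Proof.* Let $e:=x-x_h$ and $\eta:=x-x^h$. By (3), $Ke=-\rho$. Hence (1) and (4) give, for every $\xi_h\in X_h$,

$$\|e\|_{x_-;\mu}^2=\langle Ke,e\rangle=\langle Ke,x-\xi_h\rangle ,$$

which is (6). Now choose $\xi_h=x^h$. Since $e-\eta\in X_h$, (5) and (1) show that $\langle He,\eta\rangle=\langle H\eta,\eta\rangle=0$. So only $S$ remains, and by the Cauchy–Schwarz inequality

$$\|e\|_{x_-;\mu}^2=\langle Se,\eta\rangle\le\|e\|_{x_-;\mu}\,\|\eta\|_{x_-;\mu}. \tag{8}$$

This proves the first inequality in (7). The second follows from (2), because $m\le C^2$ and $\alpha^{-1}\le C^2$. □

**Remark 3.2.** The constant $C$ does not involve $X_h$. The path-following method of [8, Sec. 2.4] works with a strictly feasible central path $y(\mu)$ and with iterates at a comparable distance from the constraint, say $y_--\underline y\ge\theta\,(y(\mu)-\underline y)$ for a fixed $\theta>0$. Then $\delta\ge\theta\min_{\overline\Omega}(y(\mu)-\underline y)$. So for a given problem (7) holds with a constant $C(\mu)$ that depends on $\mu$ only, as written in [8].

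**Remark 3.3.** The omitted steps carry no additional information. The equality in (8) is equivalent to the orthogonality relation [8, (45)] for the Newton step. Expanding $\|\eta-e\|_{x_-;\mu}^2$ turns it into the Pythagorean identity [8, (49)].

Nor does the shortening depend on the linearity of $S$. Let $T=S+H$ with $H$ as above and an arbitrary, possibly nonlinear, mapping $S$. Assume that $T(x)=0$, that $T(x_h)$ vanishes on $X_h$, and that (5) holds. With $S(x)-S(x_h)$ in place of $Se$ and $-T(x_h)$ in place of $Ke$, the same lines yield

$$\langle S(x)-S(x_h),e\rangle=-\langle T(x_h),x-\xi_h\rangle=\langle S(x)-S(x_h),\eta\rangle\qquad\forall\,\xi_h\in X_h .$$

**Remark 3.4.** If the barrier is integrated with respect to another finite measure $\nu$, then $\int_\Omega mv^2\,dt$ becomes $\int_\Omega v^2\,dt+\int l''(y_-;\mu)v^2\,d\nu$. The proof is unchanged, provided that $\int v^2\,d\nu$ is added to $\|\xi\|_{L_2}^2$.

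## 4 Two Examples

Our statement differs in two details from the printed form of [8, Thm. 5.5]: the constant displays its dependence on $\delta$, and the norm is Hilbertian. The following examples show that both are necessary.

In both examples $\Omega=\,]0;\pi[$, $\operatorname{dom}A=P=H^1(\Omega)$ and

$$\langle Av,w\rangle=\int_\Omega v'w'+vw\,dt,$$

so that $A1=1$ and $A\cos=2\cos$. We take $\underline y=0$, $q=\mu=1$ and the constant iterate $y_-=\delta$. This gives $m=1+\delta^{-2}$ and $f=y_d+2/\delta$. The spaces $Y_h=P_h$ consist of the constant functions, so the Ritz projections are mean values.

### 4.1 The Size of the Constants

Consider distributed control with $\alpha=1$ and $y_d=\cos t$. With $c:=2/(\delta(m+1))$ we find

$$x=(c,c)+\frac{\cos t}{m+4}\,(1,2),\qquad x_h=x^h=(c,c).$$

Thus the first inequality in (7) is an equality, and

$$\|x-x^h\|_{x_-;\mu}^2=\frac{m+4}{5}\,\|x-x^h\|_{L_2}^2 .$$

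Since $C^2=m$, the second inequality is sharp up to a factor $\sqrt5$. Letting $\delta\to0$ shows that, for fixed $\mu$, no single constant serves for all strictly feasible iterates.

### 4.2 The Form of the Norm

Formula (12) of [8] introduces the natural norm as the sum

$$N(\xi):=\|\sqrt m\,v\|_{L_2(\Omega)}+\alpha^{-1/2}\|B^*w\|_U ,$$

whereas the proof in [8, Sec. 5] uses the norm induced by $S$, as we do. Because $\|\xi\|_{x_-;\mu}\le N(\xi)\le\sqrt2\,\|\xi\|_{x_-;\mu}$, Theorem 3.1 implies

$$N(x-x_h)\le\sqrt2\,N(x-x^h),\qquad N(x-x_h)\le\sqrt2\,C\,\|x-x^h\|_{L_2}.$$

However, neither (6) nor the first inequality in (7) holds literally for $N$. To see this, take $U=\mathbb R$ with $B^*w=\int_\Omega(1+\cos t)\,w\,dt$, and let $\delta=1$, $\alpha=8\pi$, $y_d=-1-4\cos t$. Then $m=2$ and $f=1-4\cos t$, and the discrete equations read $2y_h+p_h=1$ and $8y_h=p_h$. We obtain

$$x=(0,\,1-2\cos t),\qquad x^h=(0,1),\qquad x_h=\left(\tfrac1{10},\tfrac45\right).$$

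With $\gamma:=\sqrt{\pi/8}$ it follows that

$$N(x-x_h)=\tfrac25\gamma+\tfrac45\gamma>\gamma=N(x-x^h).$$

Moreover, the right hand side of (6) equals $\pi/10=\tfrac45\gamma^2$. This is $\|x-x_h\|_{x_-;\mu}^2$, but it differs from $N(x-x_h)^2=\tfrac{36}{25}\gamma^2$.
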